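\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp First-Order Regret Analysis of\\ Thompson Sampling for Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Thompson Sampling in the $d$-armed bandit game with an arbitrary prior over loss sequences. Writing $L^*$ for the loss of the best arm, Bubeck and Sellke bounded its Bayesian regret by $O(\sqrt{dL}+d\log^2L+d\log T)$ when $L^*\le L$ almost surely, and by $O(\sqrt{d\,\E[L^*]\log T}+d\log T)$ in general. We find the optimal form of both bounds. In the first, the true dependence on the horizon is $d\log\log T$. In the second, the factor $\sqrt{\log T}$ is necessary.

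Both results follow from a formula, tight up to universal constants, for the largest regret compatible with a given joint law of the best arm and its loss. The formula holds whenever $L^*<T/2$ and no arm is best with probability above $2/3$. It is the sum of a \emph{Lorentz norm} of $\sqrt{L^*}$ and the length of an orbit of an explicit one-dimensional map, summed over the arms. As a further consequence, Thompson Sampling can have regret $\Omega(\sqrt d\,T^{1/4})$ on a prior with $\E[\sqrt{L^*}]=1$, on which an algorithm that ignores the prior has regret $O(d)$.
\end{abstract}

\tableofcontents

\section{Introduction}

The Bayesian bandit game has $d\ge2$ arms and $T\ge2$ rounds. A loss sequence $\ell_1,\dots,\ell_T\in[0,1]^d$ is drawn in advance from a prior known to the player. The prior may have any dependence across rounds and arms. In round $t$ the player chooses an arm $a_t$, then pays and observes $\ell_t(a_t)$. Let $a^*$ be the arm of smallest total loss, with ties broken by a fixed rule, and let $L^*$ be that loss. The regret is $R_T=\sum_t\ell_t(a_t)-L^*$. Thompson Sampling (\cite{Tho33}) draws $a_t$ from the posterior law of $a^*$. Below, $\E[R_T]$ is always the expected regret of this algorithm, and the constants in $O,\Omega,\Theta$ are universal.

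\subsection{First-order regret bounds}

A regret bound is \emph{first-order} if its main term grows with $L^*$ rather than $T$. For bandits the rate $\sqrt{dL^*}$ was reached up to logarithms in \cite{AAGO06}, and a lower bound of this order is proved in \cite{GL16}. Bubeck and Sellke refined the information ratio of \cite{RVR16} to obtain such bounds for Thompson Sampling.

\begin{theorem}[\cite{BS}]\label{thm:BS}
If $L^*\le L$ almost surely, then $\E[R_T]=O(\sqrt{dL}+d\log^2L+d\log T)$. For every prior, $\E[R_T]=O(\sqrt{d\,\E[L^*]\log T}+d\log T)$. For $d\ge3$ and $T$ large enough in terms of $d$ and $L$, some prior with $L^*\le L$ has $\E[R_T]=\Omega(dL)$.
\end{theorem}

The last statement shows that some dependence on $T$ is needed, but it comes from a limiting argument and gives no rate. To our knowledge these remain the best first-order results for Thompson Sampling with a general prior. For unrestricted algorithms, Zhang recently removed all logarithms.

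\begin{theorem}[\cite{Zha26}]\label{thm:zhang}
There is an algorithm, with no advance knowledge of $L^*$, whose expected regret on every loss sequence is $O(\sqrt{dL^*}+d)$.
\end{theorem}

One may therefore ask which of the extra terms in Theorem~\ref{thm:BS} belong to Thompson Sampling and which belong to its analysis. Bubeck and Sellke also point out that their minimax argument would give a guarantee for unknown $L^*$ if $\sqrt{d\,\E[L^*]}$ could be strengthened to $\E[\sqrt{dL^*}]$, up to logarithms. We settle both matters.

\subsection{The worst case for Thompson Sampling}

\begin{theorem}\label{thm:as}
Let $L>0$ and $T\ge4(d+L)$. The supremum of $\E[R_T]$ over priors with $L^*\le L$ almost surely is
\[
\Theta\left(\sqrt{dL}+d+d\min\left\{L,\ \log\frac{\log(T/L)}{\log(2+d/L)}\right\}\right).
\]
\end{theorem}

Thus $d\log^2L$ disappears and $d\log T$ becomes $d\log\log T$. For fixed $d$, regret $\Omega(dL)$ first occurs at horizons doubly exponential in $L$. In Section~\ref{sec:warm} we also show that the exact coefficient of $\log_2\log_2T$ is $d-1$. When only the mean of $L^*$ is controlled, the horizon costs much more.

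\begin{theorem}\label{thm:mean}
Let $L>0$, $T\ge4(d+L)$ and $H=\log\frac{T}{d+L}$. The supremum of $\E[R_T]$ over priors with $\E[L^*]\le L$ is
\[
\Theta\left(\sqrt{dLH}+d+\frac{dH}{\log(2+dH/L)}\right).
\]
\end{theorem}

In particular the second bound of Theorem~\ref{thm:BS} is tight whenever $d\log T\le L\le\sqrt T$. In this range Thompson Sampling can be worse than the algorithm of Theorem~\ref{thm:zhang} by a factor of order $\sqrt{\log T}$.

\subsection{A formula for every law of the optimal loss}

Our main theorem contains both results. Given the joint law of $(a^*,L^*)$, define for each arm
\[
G_i(s)=\P[a^*=i,\ L^*\ge s],\qquad \pi_i=G_i(0),\qquad D_i=\int_0^\infty\sqrt{\frac{G_i(s)}{s}}\,ds .
\]
Up to normalization, $D_i$ is the Lorentz $L_{2,1}$ norm of $\sqrt{L^*}\,1_{a^*=i}$. Next set $F_i(0)=0$ and
\[
F_i(\gamma)=\max\big\{x\in[0,\gamma/2]:\ x\le G_i(x/\gamma^2)\big\},\qquad \gamma\in(0,1].
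\]
The maximum exists because $G_i$ is nonincreasing and left-continuous, and $F_i$ is nondecreasing. Here is the intuition for this map. An arm with total loss $s$, played at rate $\gamma$, displays a unit loss with probability at most $\gamma s$. Seeing such a loss thus takes its posterior probability from $\gamma$ to about $\gamma^2s$. For mass $x$ to survive, the prior must give probability about $x$ to total losses above $x/\gamma^2$.

Writing $F_i^n$ for the $n$-th iterate, the sequence $F_i^n(G_i(n))$ drops by a factor of at least two at each step. Let
\[
N_i=\min\big\{n\ge0:\ F_i^n(G_i(n))<1/T\big\},\qquad
\Psi_i=\begin{cases}D_i+N_i&\text{if }\pi_i\ge1/T,\\ T\pi_i&\text{if }\pi_i<1/T.\end{cases}
\]
Note that $N_i\ge1$ exactly when $\pi_i\ge1/T$.

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}
\item[A)] Every prior satisfies $\E[R_T]=O\big(\sum_i\Psi_i\big)$.
\item[B)] Let $\mu$ be a law on $[d]\times[0,T/2)$ with $\max_i\pi_i\le2/3$. There is a prior under which $(a^*,L^*)$ has law $\mu$ and $\E[R_T]=\Omega\big(\sum_i\Psi_i\big)$.
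\end{enumerate}
\end{theorem}

Restrictions of this kind are needed in part B, since the regret is zero if $a^*$ is deterministic or if $L^*=T$. The theorem rules out a bound in terms of $\E[\sqrt{L^*}]$ by a polynomial margin.

\begin{corollary}
For $T\ge\max(d,3)$ there is a prior with $\E[\sqrt{L^*}]=1$ and $\E[R_T]=\Omega(\sqrt d\,T^{1/4})$.
\end{corollary}

\begin{proof}
Let $a^*$ be uniform. Independently, let $L^*=T/3$ with probability $\sqrt{3/T}$ and $L^*=0$ otherwise. Then $\sum_iD_i=2\sqrt d\,(T/3)^{1/4}$.
\end{proof}

On this prior the algorithm of Theorem~\ref{thm:zhang} has regret $O(d)$. The exponent $1/4$ is the largest possible, by Theorem~\ref{thm:BS} and the inequality $\E[L^*]\le\sqrt T\,\E[\sqrt{L^*}]$.

Several ingredients come from earlier work. From \cite{BS} we take the distinction between rare and common rounds, and the idea of subdividing the event that an arm is optimal. The example behind their $\Omega(dL)$ bound already exploits the fact that Thompson Sampling keeps returning to an arm which it cannot exclude. Our Lemma~\ref{lem:cross} is a potential argument in the spirit of \cite{LS19,ZL19}, with a piecewise linear potential. Liu and Li \cite{LL16} analyzed Thompson Sampling through hitting probabilities of the posterior, as in Lemma~\ref{lem:ville}. They also obtained lower bounds from coins of bias $1/\sqrt{\pi T}$, and Section~\ref{sec:coins} is a multiscale version of that example.

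\section{Level crossings and the doubly logarithmic term}\label{sec:warm}

We begin with an almost sure bound on $L^*$, where the main mechanism is easiest to see. The lemmas of this section are also all that the general upper bound requires.

\subsection{Preparation}

Let $\P_t$ and $\E_t$ denote conditioning on the actions and observations before round $t$, and let $p_t(i)=\P_t[a^*=i]$. Under $\P_t$, the action $a_t\sim p_t$ is independent of the loss sequence. Hence
\[
\E[R_T]=\sum_{i=1}^dR(i),\qquad R(i)=\E\sum_{t=1}^T\big(p_t(i)-1_{a^*=i}\big)\ell_t(i).
\]
When an arm $i$ is fixed, we drop it from $p_t(i),\ell_t(i),\pi_i,G_i,F_i,D_i,N_i$. In the next four lemmas, $B\subseteq\{a^*=i\}$ is an event determined by the loss sequence and $q_t=\P_t[B]\le p_t$. The first is a form of Ville's inequality.

\begin{lemma}\label{lem:ville}
For $x\ge0$ we have $\P[B,\ \min_{t\le T}q_t\le x]\le\min(x,\P[B])$.
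\end{lemma}

\begin{proof}
If $\tau$ is the first time that $q_t\le x$, the left side equals $\E[q_\tau1_{\tau\le T}]$.
\end{proof}

\subsection{A level-crossing inequality}

\begin{lemma}\label{lem:cross}
Let $\beta>0$. Suppose $v_t\in[0,p_t]$ is known before round $t$ and vanishes when $q_t<\beta$. Then
\[
\E\sum_tv_t\ell_t\le\min\Big(1-\P[B],\frac{\P[B]}\beta\Big)+\frac1\beta\,\E\Big[1_B\sum_tv_t\ell_t\Big].
\]
\end{lemma}

\begin{proof}
We may assume $\beta\le1$. By concavity, $f_t=\min(1,q_t/\beta)$ is a supermartingale. The variable $\xi_t=(v_t/p_t)\ell_t1_{a_t=i}$, with $0/0=0$, lies in $[0,1]$ and is known after round $t$. When $q_t\ge\beta$,
\[
f_t-f_{t+1}=(1-q_{t+1}/\beta)_+\ge\xi_t(1-q_{t+1}/\beta)=\E_{t+1}\big[\xi_t(1-1_B/\beta)\big].
\]
Averaging gives $\E_t[f_t-f_{t+1}]\ge v_t\,\E_t[\ell_t(1-1_B/\beta)]$. This also holds when $q_t<\beta$, because then $v_t=0$. Sum over $t$ and use $\E[f_{T+1}]\ge\E[q_{T+1}]=\P[B]$.
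\end{proof}

A single level can control a wide range of small posterior probabilities.

\begin{lemma}\label{lem:band}
If $L^*\le L$ on $B$ and $0<\beta\le\alpha$, then
\[
\E\sum_{t:\,\beta\le q_t\le\alpha}q_t\ell_t\le\min\Big(1-\P[B],\frac{\P[B]}\beta\Big)+\frac{\alpha L}\beta\min(\alpha,\P[B]).
\]
\end{lemma}

\begin{proof}
Take $v_t=q_t1_{\beta\le q_t\le\alpha}$ in Lemma~\ref{lem:cross}. On $B$ the sum $\sum_tv_t\ell_t$ is at most $\alpha L$, and it vanishes unless $\min_tq_t\le\alpha$. Now apply Lemma~\ref{lem:ville}.
\end{proof}

For larger posterior probabilities we use closely spaced levels.

\begin{lemma}\label{lem:common}
If $L>0$ and $L^*\le L$ on $B$, then
\[
\E\sum_{t:\,q_t\ge1/L}(q_t-1_B)\ell_t\le14\sqrt{L\,\P[B]},\qquad
\E\sum_{t:\,q_t\ge1/L}\frac{\ell_t}L\le6\sqrt{L\,\P[B]}.
\]
\end{lemma}

\begin{proof}
Let $n_t=\lfloor\sqrt{Lq_t}\rfloor$, and let $v_t$ be either $q_t$ or $1/L$. For each $n\ge1$ apply Lemma~\ref{lem:cross} with $\beta=n^2/L$ and weights $v_t1_{n_t=n}$. Since $\sum_{n\ge1}\min(1,z/n^2)\le2\sqrt z$, summing gives
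\[
\E\sum_{t:\,q_t\ge1/L}v_t\ell_t\le2\sqrt{L\,\P[B]}+\E\Big[1_B\sum_{t:\,q_t\ge1/L}\frac{Lv_t}{n_t^2}\,\ell_t\Big].
\]
For $n_t\ge1$ we have $Lq_t/n_t^2\le1+6/\sqrt{Lq_t}$ and $1/n_t^2\le2/\sqrt{Lq_t}$. Both claims follow, because Lemma~\ref{lem:ville} gives
\[
\E\Big[1_B\sum_t\frac{\ell_t}{\sqrt{Lq_t}}\Big]\le\sqrt L\,\E\big[1_B\max_tq_t^{-1/2}\big]\le\sqrt L\int_0^\infty\min(\P[B],u^{-2})\,du=2\sqrt{L\,\P[B]}.\qedhere
\]
\end{proof}

\subsection{The sharp coefficient}

\begin{theorem}\label{thm:warm}\leavevmode
\begin{enumerate}
\item[A)] If $L\ge1$ and $L^*\le L$ almost surely, then
\[
\E[R_T]\le14\sqrt L\sum_i\sqrt{\pi_i}+(d-1)\log_2\log_2T+9d .
\]
\item[B)] For every integer $K\ge2$ and $T\ge3(dK)^{2^K}$, there is a prior on binary losses with $L^*\le K$ and $\E[R_T]\ge(d-1)(K-1)-6$.
\end{enumerate}
\end{theorem}

For fixed $d$ and $L=\log_2\log_2T$, part B applies with $K=\lfloor L-\sqrt L\rfloor$ once $T$ is large. The worst-case regret is then $(d-1+o(1))\log_2\log_2T$.

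\begin{proof}
For A, fix $i$ and take $B=\{a^*=i\}$. Lemma~\ref{lem:common} handles the rounds with $p_t\ge1/L$. Let $\beta_k=2^{-2^k-k}/L$ and $K=\lceil\log_2\log_2T\rceil$. By Lemma~\ref{lem:band}, rounds with $p_t\in[\beta_0,1/L]$ contribute at most $3$ to $R(i)$, and rounds with $p_t\in[\beta_{k+1},\beta_k]$ contribute at most
\[
1-\pi_i+\beta_k^2L/\beta_{k+1}=1-\pi_i+2^{1-k}.
\]
Rounds with $p_t<\beta_K\le1/T$ contribute at most $1$. So $R(i)\le14\sqrt{L\pi_i}+K(1-\pi_i)+8$, and we sum over $i$.

For B, let $\lambda=dK$ and $T_k=\lambda^{2^k}$. Draw an arm $I$ with $\P[I=i]=1/\lambda$ for $i\ge2$, so that $\P[I=1]\ge1-1/K$. The game opens with $K$ stages of lengths $T_1,\dots,T_K$, during which arm $1$ has loss $0$. An arm $i\ge2$ with $i\ne I$ has loss $1$ throughout these stages. If $I\ge2$, then arm $I$ has loss $1$ in one uniformly random round of each stage, chosen independently, and loss $0$ otherwise. More than $K$ rounds remain. In these, $I$ has loss $0$ and the other arms have loss $1$. Thus $a^*=I$, $L^*\le K$ and $\E[L^*]\le1$.

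Condition on $I=1$ and fix $i\ge2$. Suppose that so far $i$ has been played once in each of the first $k$ stages and at no other time. Its prior probability times the likelihood of the observations is then
\[
w_k=\frac1{\lambda T_1\cdots T_k}=\frac\lambda{T_{k+1}}.
\]
The corresponding weights of all arms have sum between $\P[I=1]\ge1/2$ and $1$, so $w_k\le p_t(i)\le2w_k$. Given one play in each earlier stage, stage $k$ therefore contains no play of $i$ with probability at most $(1-w_{k-1})^{T_k}\le e^{-\lambda}$. It contains a second play with probability at most $2w_kT_k=2\lambda/T_k$. These bounds sum to at most $Ke^{-\lambda}+4/\lambda\le5/\lambda$. Each play of $i$ costs $1$, so
\[
\E[R_T]\ge\Big(1-\frac1K\Big)(d-1)K\Big(1-\frac5\lambda\Big)-1\ge(d-1)(K-1)-6.\qedhere
\]
\end{proof}

\section{Upper Bound for an Arbitrary Prior}\label{sec:upper}

We now prove Theorem~\ref{thm:main}A. Fix an arm $i$. If $\pi<1/T$, then $R(i)\le\sum_t\E[p_t]=T\pi$. So assume $N\ge1$. We will show that $R(i)=O(D+N)$.

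\subsection{Short and long steps}

Consider the orbit
\begin{equation}\label{eq:gamma}
\gamma_0=G(N),\qquad\gamma_{k+1}=F(\gamma_k),\qquad\text{so that }\gamma_N<1/T.
\end{equation}
If $\gamma_0>0$ then all terms are positive, because $G\ge\gamma_0$ on $[0,1]$. Call step $k$ \emph{short} if $\gamma_{k+1}=\gamma_k/2$, and \emph{long} otherwise. For a short step, $(\gamma_{k+1},\gamma_k]$ contains at most one power of two. For a long step, $s_k=\gamma_{k+1}/\gamma_k^2$ satisfies
\begin{equation}\label{eq:long}
s_k<1/\gamma_k\qquad\text{and}\qquad\P[a^*=i,\ L^*>s_k]\le\gamma_{k+1}.
\end{equation}
Indeed $G(x/\gamma_k^2)<x$ for all $x\in(\gamma_{k+1},\gamma_k/2]$, and we let $x$ decrease to $\gamma_{k+1}$.

\subsection{Common classes}

For $j\ge0$ let $A_j=\{a^*=i,\ L^*\le2^j\}$ and $B_j=A_j\setminus A_{j-1}$, where $A_{-1}=\emptyset$. Say that the class $B_j$ is \emph{common} in round $t$ if $\P_t[B_j]\ge2^{-j}$, and \emph{rare} otherwise. Let $y_t$ be the total posterior probability of the rare classes. Applying Lemma~\ref{lem:common} to each class gives
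\begin{equation}\label{eq:split}
R(i)\le14D'+\E\sum_ty_t\ell_t,\qquad\text{where }D'=\sum_{j\ge0}\sqrt{2^j\,\P[B_j]}\le1+3D.
\end{equation}
For the last inequality, note that for $j\ge1$ the integral of $\sqrt{G(s)/s}$ over $[2^{j-2},2^{j-1}]$ is at least $(\sqrt2-1)\sqrt{2^j\,\P[B_j]}$.

\subsection{Rare classes}

Rounds with $p_t=0$ can be ignored. In any other round, let $j_t$ be the least $j\ge0$ with $\P_t[A_j]\ge2^{-j}$, and put $v_t=2^{-j_t}$. The classes below $j_t$ have total posterior probability less than $2v_t$. So do the rare classes from $j_t$ onward. Hence $y_t\le4v_t$, and by \eqref{eq:split} the following lemma completes the proof of Theorem~\ref{thm:main}A.

\begin{lemma}
$\E\sum_tv_t\ell_t\le6D'+116N+79$.
\end{lemma}

\begin{proof}
Rounds in which $B_{j_t}$ is common contribute at most $6D'$, by the second part of Lemma~\ref{lem:common}. Rounds with $v_t<1/T$ contribute at most $1$. We consider only the remaining rounds, in which
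\[
v_t>\gamma_N\qquad\text{and}\qquad v_t\le\P_t[A_{j_t}]\le3v_t.
\]
If $A_{j_t}$ is cut into two parts, one of them has posterior probability in $[v_t/2,3v_t]$. We \emph{charge} the round to such a part. For any $B\subseteq A_j$, Lemma~\ref{lem:band} with $(\beta,\alpha,L)=(2^{-j-1},3\cdot2^{-j},2^j)$ gives
\begin{equation}\label{eq:narrow}
\E\sum_{t:\ 2^{-j-1}\le\P_t[B]\le3\cdot2^{-j}}2^{-j}\ell_t\le38\min\big(1,2^j\,\P[B]\big).
\end{equation}

\emph{Rounds with $v_t>\gamma_0$.} Cut $A_{j_t}$ according to whether $L^*\ge N$. The upper part has prior probability at most $\gamma_0$. By \eqref{eq:narrow}, rounds charged to it contribute at most $38\sum_{j:\,2^{-j}>\gamma_0}2^j\gamma_0\le76$. In a round charged to the lower part, the event $\{a^*=i,L^*<N\}$ is still possible. So the loss $O_t$ observed on arm $i$ before round $t$ is less than $N$. Since $v_t\le p_t$, these rounds contribute at most
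\[
\E\sum_tp_t\ell_t1_{O_t<N}=\E\sum_t1_{a_t=i}\,\ell_t1_{O_t<N}\le N+1.
\]

\emph{Rounds with $\gamma_{k+1}<v_t\le\gamma_k$, for a fixed $k<N$.} If the step is short, only one value of $j_t$ occurs, and \eqref{eq:narrow} with $B=A_j$ gives at most $38$. If the step is long, cut $A_{j_t}$ according to whether $L^*>s_k$. By \eqref{eq:long} and \eqref{eq:narrow}, rounds charged to the upper part contribute at most $38\sum_{j:\,2^{-j}>\gamma_{k+1}}2^j\gamma_{k+1}\le76$. As $s_k<1/\gamma_k\le2^{j_t}$, the lower part is always the same event $B=\{a^*=i,\ L^*\le s_k\}$. In rounds charged to it, $v_t\le2\P_t[B]$ and $\P_t[B]\in[\gamma_{k+1}/2,3\gamma_k]$. By Lemma~\ref{lem:band} they contribute at most
\[
2\left(1+\frac{18\gamma_k^2s_k}{\gamma_{k+1}}\right)=38.
\]
The total is at most $6D'+1+76+(N+1)+114N$.
\end{proof}

\begin{remark}
The proof uses only that arm $i$ is observed with its posterior probability of being optimal. It therefore also applies to combinatorial semi-bandits, with $G_i(s)$ the probability that $i$ belongs to the best action and $\sum_t\ell_t(i)\ge s$.
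\end{remark}

\section{Lower Bound for an Arbitrary Law}

To prove Theorem~\ref{thm:main}B we build two priors, one for each term of $\Psi_i$.

\subsection{Planted priors}

Since $\max_i\pi_i\le2/3$, the arms can be divided into two sets, each of probability at least $1/3$. Let $S$ be the set with the larger sum of the $\Psi_i$.

Draw $(I,X)\sim\mu$, and call the first $\lfloor T/2\rfloor$ rounds the \emph{opening}. During the opening, arms outside $S$ have loss $0$. Arms in $S\setminus\{I\}$ have independent Bernoulli losses with a common mean $b$. If $I\in S$, then arm $I$ has a random binary sequence of losses with sum at most $X$. The two priors differ in this sequence and in $b$.

After the opening, all arms except $I$ have loss $1$. Arm $I$ has the constant loss that brings its total to exactly $X$. This constant lies in $[0,1)$ because $X<T/2$. Hence $(a^*,L^*)=(I,X)$, and $R_T$ is at least the regret against $I$ during the opening.

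Write $\P^0$ and $\E^0$ for conditioning on $I\notin S$. For any $Y\ge0$ we have $\E^0[Y]\le3\E[Y]$.

\subsection{Sparse losses}

\begin{proposition}\label{prop:sparse}
There is a planted prior with $\E[R_T]=\Omega\big(\sum_{i\in S}(N_i+\min(1,T\pi_i))\big)$.
\end{proposition}

We take $b=1$, as in Theorem~\ref{thm:warm}B. The optimal arm will imitate the others for a while, after which its losses thin out. Fix $i\in S$ and let $K=K_i=\max(0,\lfloor(N-2)/16\rfloor)$. For $N\ge2$ define
\begin{equation}\label{eq:eta}
\eta_0=G(N-1),\qquad\eta_{k+1}=F(\eta_k),\qquad\sigma_k=\eta_{k+1}/\eta_k^2.
\end{equation}
These numbers are positive, $\eta_{N-1}\ge1/T$, and $G(\sigma_k)\ge\eta_{k+1}$. Put $\tau_0=0$ and $\tau_n=1/\eta_{16n}$ for $n\ge1$. If $K\ge1$ then $16K+1\le N-1$, so $\tau_K\le T/2$. Finally let
\[
\theta_s(t)=\min\Big(1,\frac s{8t}\Big)^2,\qquad\text{so that }\sum_{t\ge1}\theta_s(t)\le\frac s4.
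\]
The following deterministic fact is proved in the Appendix.

\begin{lemma}\label{lem:orbit}
For each $0\le n<K$ there is $l=l(n)\in\{16n,\dots,16n+4\}$ such that
\[
\eta_{l+1}\prod_{j=1}^n\theta_{\sigma_l}(\tau_j)\ge2^{-8}\eta_{16n+5}.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
Using an auxiliary uniform variable, choose disjoint events
\[
H_n\subseteq\{I=i,\ X\ge\max(\sigma_{l(n)},N-1)\},\qquad\P[H_n]=\tfrac12\eta_{l(n)+1},\qquad0\le n<K.
\]
This can be done in decreasing order of $n$. Indeed the containing event has probability at least $\eta_{l(n)+1}$, and the events already chosen use at most half of that amount. On $H_n$, give arm $i$ independent Bernoulli losses with means $\theta_{\sigma_{l(n)}}(t)$ during the opening. If their sum exceeds $X$, replace them all by zero. On the rest of $\{I=i\}$, its opening losses are zero.

Each $H_n$ adds at most $\eta_{l+1}\sigma_l/8=(\eta_{l+1}/\eta_l)^2/8\le1/32$ to the expected opening loss of $I$. So if $M_i$ is the number of plays of $i$ in the opening,
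\begin{equation}\label{eq:sparse}
\E[R_T]\ge\sum_{i\in S}\Big(\frac13\E^0[M_i]-\frac{K_i}{32}\Big).
\end{equation}

Under $\P^0$, the player sees only ones on $S$ and zeros outside $S$ during the opening. If $U$ is the set of rounds before $t$ in which $i$ was played, Bayes' rule gives $p_t(i)\ge w(U)$, where for a fixed set $U$
\[
w(U)=\P[I=i,\ \ell_u(i)=1\text{ for all }u\in U].
\]
This is because the normalizing constant is at most $1$. In particular $p_t(i)\ge\pi_i$ until the first play of $i$, so
\begin{equation}\label{eq:first}
\E^0[M_i]\ge1-(1-\pi_i)^{\lfloor T/2\rfloor}\ge\tfrac16\min(1,T\pi_i).
\end{equation}
On $H_n$ we have $K\le X/2$. By Markov's inequality, the losses drawn outside $U$ sum to at most $X/2$ with probability at least $1/2$. Therefore, with $l=l(n)$,
\begin{equation}\label{eq:weight}
w(U)\ge\frac{\eta_{l+1}}4\prod_{u\in U}\theta_{\sigma_l}(u)\qquad\text{whenever }|U|\le K.
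\end{equation}

We claim that $\P^0$-almost surely
\[
Y_n:=\sum_{t\le\tau_n}\big(1_{a_t=i}+p_t(i)\big)\ge n\qquad\text{for }0\le n\le K.
\]
Suppose that this holds up to some $n<K$, and that $Y_{n+1}<n+1$. For each $j\le n$ we have $Y_{n+1}-Y_j<n+1-j$, so $i$ is played at most $n-j$ times in $(\tau_j,\tau_{n+1}]$. Thus there is no play in $(\tau_n,\tau_{n+1}]$ and there are at most $n$ earlier plays. Moreover the $h$-th most recent of them occurred by time $\tau_{n+1-h}$. Since $\theta_{\sigma_l}$ is nonincreasing and at most $1$, \eqref{eq:weight} and Lemma~\ref{lem:orbit} give
\[
p_t(i)\ge\frac{\eta_{l+1}}4\prod_{j=1}^n\theta_{\sigma_l}(\tau_j)\ge2^{-10}\eta_{16n+5}\ge\frac2{\tau_{n+1}}\qquad\text{for }t\in(\tau_n,\tau_{n+1}].
\]
This interval contains at least $\tau_{n+1}/2$ rounds, because $\tau_{n+1}\ge2^{16}\max(1,\tau_n)$. So $Y_{n+1}\ge Y_n+1$, a contradiction.

As $\E^0[1_{a_t=i}]=\E^0[p_t(i)]$, the claim gives $\E^0[M_i]\ge K_i/2$. Then \eqref{eq:sparse} yields $\E[R_T]\ge\frac14\sum_{i\in S}\E^0[M_i]$. The proposition follows from these two bounds, \eqref{eq:first}, and $N_i\le16K_i+17\min(1,T\pi_i)$.
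\end{proof}

\subsection{Biased coins}\label{sec:coins}

Let $S'=\{i\in S:\pi_i\ge1/T\}$.

\begin{proposition}\label{prop:coins}
There is a planted prior with $240\,\E[R_T]\ge\sum_{i\in S'}(D_i-34N_i)$.
\end{proposition}

\begin{proof}
Take $b=1/2$. For $j\ge1$, let \emph{block $j$} consist of the rounds $2^{j-1}\le t<2^j$. For $i\in S$ set
\[
C_{ij}=\{I=i,\ 2^j\le X<2^{j+1}\},\qquad z_{ij}=2^jG_i(2^j),\qquad\eps_{ij}=\frac1{4\sqrt{1+z_{ij}}}.
\]
On $C_{ij}$, the opening losses of arm $i$ are independent Bernoulli variables. Their mean is $1/2$ before block $j$, it is $1/2-\eps_{ij}$ in block $j$, and it is $0$ afterward. On $\{I=i,X<2\}$ they are zero. On $C_{ij}$ we have $2^j\le X<T/2$, so block $j$ lies in the opening and the losses sum to at most $X$.

For $t$ in the opening and $i\in S$, let $\Delta_t(i)=\E_t[1_{I=i}(1/2-\ell_t(i))]$. This is nonnegative, and in block $j$ it is at least $\eps_{ij}\P_t[C_{ij}]$. Given the history and $I\ne i$, the loss $\ell_t(i)$ has mean $1/2$. Using also $1-p_t(i)\ge\P_t[I\notin S]$, we get
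\begin{equation}\label{eq:coin-regret}
\E\big[(p_t(i)-1_{I=i})\ell_t(i)\big]=\E\big[(1-p_t(i))\Delta_t(i)\big]\ge\tfrac13\E^0[\Delta_t(i)].
\end{equation}

Fix $i,j$ with $\P[C_{ij}]>0$. We first bound the $\P^0$-expected number of plays of $i$ in block $j$. The plays up to and including the first one that shows a loss have expectation at most $2$. That observation excludes $\{I=i,X<2^j\}$. Afterward $p_t(i)=\P_t[I=i,X\ge2^j]$, and the latter quantity has $\P^0$-expectation at most $3G_i(2^j)$. So the expected number of plays is at most $2+\frac32z_{ij}\le2(1+z_{ij})$.

Let $t$ be in block $j$. Let $Z_t$ and $W_t$ be the densities, relative to $\P^0$, of the law of the history under $\P[\,\cdot\mid C_{ij}]$ and under $\P$ respectively. The relative entropy of a fair coin with respect to a coin of mean $1/2-\eps$ is $-\frac12\log(1-4\eps^2)\le4\eps^2$ for $\eps\le1/4$. The chain rule therefore gives $-\E^0[\log Z_t]\le8(1+z_{ij})\eps_{ij}^2=1/2$. Also $\E^0[\log W_t]\le\log\E^0[W_t]\le0$. By Jensen's inequality,
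\[
\E^0\big[\P_t[C_{ij}]\big]=\P[C_{ij}]\,\E^0[Z_t/W_t]\ge e^{-1/2}\,\P[C_{ij}]\ge\tfrac12\P[C_{ij}].
\]
Summing \eqref{eq:coin-regret} and using $2^j\,\P[C_{ij}]=z_{ij}-z_{i,j+1}/2$, we obtain
\begin{equation}\label{eq:V}
\E[R_T]\ge\frac1{48}\sum_{i\in S}V_i,\qquad V_i=\sum_{j\ge1}\frac{z_{ij}-z_{i,j+1}/2}{\sqrt{1+z_{ij}}}\ge0.
\end{equation}

It remains to compare $V_i$ with $D_i$ for $i\in S'$, and we drop the index $i$. We have $z_{j+1}/2\le z_j$. Treating the cases $z_j\ge1$ and $z_j<1$ separately gives
\[
\sqrt{z_j}-\sqrt{z_{j+1}/2}\le\sqrt2\,\frac{z_j-z_{j+1}/2}{\sqrt{1+z_j}}+\min(1,\sqrt{z_j}).
\]
We sum the last term using the orbit \eqref{eq:gamma}. Only indices with $2^{-j}>1/T>\gamma_N$ matter. Those with $2^j\le N$ contribute at most $N$. The other indices with $2^{-j}>\gamma_0$ have $z_j\le2^j\gamma_0<1$, so they contribute at most $4$ by a geometric sum. Now consider the indices with $2^{-j}\in(\gamma_{k+1},\gamma_k]$. For a short step there is at most one. For a long step, \eqref{eq:long} gives $z_j\le2^j\gamma_{k+1}<1$, and they again contribute at most $4$. The total is at most $5N+4\le9N$, so
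\[
(1-2^{-1/2})\sum_{j\ge1}\sqrt{z_j}\le\sqrt2\,V+9N.
\]
Cutting the integral that defines $D$ at the points $2^j$, $j\ge1$, shows that $D\le3+\sum_{j\ge1}\sqrt{z_j}$. Hence $D\le5V+34N$, and \eqref{eq:V} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}B]
Let $r$ be the larger of the expected regrets under the two priors. Proposition~\ref{prop:sparse} gives $\sum_{i\in S'}N_i+\sum_{i\in S\setminus S'}T\pi_i=O(r)$. Proposition~\ref{prop:coins} then gives $\sum_{i\in S'}D_i=O(r)$. Thus $\sum_i\Psi_i\le2\sum_{i\in S}\Psi_i=O(r)$.
\end{proof}

\section{Bounded Loss and Bounded Expected Loss}

We now maximize $\sum_i\Psi_i$ under each of the two constraints. Arms with $\pi_i<1/T$ add at most $d$ in total, so for the upper bounds it suffices to control $\sum_i(D_i+N_i)$.

\begin{proof}[Proof of Theorem~\ref{thm:as}]
Let $f(\gamma)=\min(\gamma/2,L\gamma^2)$, and let $n(\gamma)$ be the least $n$ with $f^n(\gamma)<1/T$. If $L^*\le L$, then $D_i\le2\sqrt{L\pi_i}$, $F_i\le f$, and $G_i$ vanishes beyond $L$. Thus $N_i\le\min(L+1,n(\pi_i))$. At most $d\pi_i$ halvings bring $\pi_i$ down to $1/d$ or less, so $n(\pi_i)\le n(1/d)+d\pi_i$. Therefore
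\[
\sum_i(D_i+N_i)\le2\sqrt{dL}+d+d\min\big(L+1,n(1/d)\big).
\]
Conversely, take $a^*$ uniform and $L^*=L$. Then $F_i=f$ on $[0,1/d]$, and
\[
\sum_i\Psi_i=2\sqrt{dL}+d\min\big(\lfloor L\rfloor+1,n(1/d)\big).
\]

To compute $n(1/d)$, use the variable $y=L\gamma$, in which $f$ becomes $y\mapsto\min(y/2,y^2)$. Starting from $L/d$, the orbit halves $h=O(1+\sqrt{L/d})$ times until it first reaches a value $y_h\le1/2$. From then on it is squared. Either $y_h=L/d$, or $L/d>1/2$ and $y_h>1/4$. In both cases $y_h\ge L/T$ and $\log(1/y_h)=\Theta(\log(2+d/L))$. Hence
\[
n(1/d)=h+1+\left\lfloor\log_2\frac{\log(T/L)}{\log(1/y_h)}\right\rfloor=h+\log_2\frac{\log(T/L)}{\log(2+d/L)}+O(1).
\]
Since $n(1/d)\ge1$ and $dh=O(d+\sqrt{dL})$, Theorem~\ref{thm:main} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Note that $H>1$. Suppose $\E[L^*]\le L$. Apply Cauchy--Schwarz over the arms, and then over $s\in[L,T]$. Since $\log(T/L)\le H+d/L$,
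\[
\sum_iD_i\le\sqrt d\int_0^T\sqrt{\frac{\P[L^*\ge s]}s}\,ds\le2\sqrt{dL}+\sqrt{dL\log(T/L)}\le3\sqrt{dLH}+d.
\]
For an arm with $N_i\ge2$, take the orbit \eqref{eq:eta} and its ratios $\rho_k=\eta_{k+1}/\eta_k\le1/2$, for $0\le k\le N_i-2$. The rectangles $[0,\sigma_k]\times(\eta_{k+1}/2,\eta_{k+1}]$ are disjoint, lie below the graph of $G_i$, and have areas $\rho_k^2/2$. Also $\prod_k\rho_k^{-1}\le T\pi_i$. Summing over the ratios of all arms, and using concavity of the logarithm,
\[
\sum\rho^2\le2L,\qquad\sum\log(1/\rho)\le d\log(1+T/d)\le2dH+\sqrt{dL}.
\]
The number of ratios is at least $\sum_iN_i-d$. Put $x=dH/L$. If $x\le16$, the second inequality bounds this number by $O(\sqrt{dLH})$. If $x>16$, at most $2L\sqrt x=2dH/\sqrt x$ ratios exceed $x^{-1/4}$, and at most $12dH/\log x$ do not. This proves the upper bound.

For the lower bound let $m=d+L$ and $z=L/(d(1+H))$. Take $\pi_i=1/d$ and
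\[
G_i(s)=\frac z{\max(s,m)}\quad\text{for }0<s\le T/3,\qquad G_i(s)=0\quad\text{for }s>T/3.
\]
Then $\E[L^*]=dz(1+H-\log3)\le L$ and $D_i=\sqrt z\,(2+H-\log3)$. Hence $\sum_i\Psi_i\ge\sqrt{dLH/2}+d$, which suffices if $L\ge dH$.

If $L<dH$, then $z<1$, and the definition of $F_i$ gives $F_i(\gamma)\ge z\gamma/4$ for $\gamma\in[1/T,1/m]$. Let $n\ge0$ satisfy $(n+1)\log(8/z)\le H$. Then $n\le T/3$, so $G_i(n)\ge2^{-n}z/m$. Iterating from this value gives
\[
F_i^n(G_i(n))\ge\frac{(z/8)^{n+1}}m\ge\frac1T.
\]
Thus $N_i\ge\max(1,\lfloor H/\log(8/z)\rfloor)$. Since $8/z\le16dH/L$, we get $N_i=\Omega(H/\log(2+dH/L))$. Theorem~\ref{thm:main}B completes the proof.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:orbit}}

We first check that $\sigma_k$ is nondecreasing. The number $x=\sigma_k\eta_{k+1}^2=\eta_{k+1}(\eta_{k+1}/\eta_k)^2$ is at most $\eta_{k+1}/4$, and $G(x/\eta_{k+1}^2)=G(\sigma_k)\ge\eta_{k+1}\ge x$. So $\eta_{k+2}\ge x$, which says that $\sigma_{k+1}\ge\sigma_k$.

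Next let $k=16n$ and $l\ge k$. We show that
\begin{equation}\label{eq:product}
\prod_{j=1}^n\theta_{\sigma_l}(\tau_j)\ge2^{-8}\min(1,\sigma_l\eta_k)^{11}.
\end{equation}
Write $y_j=\sigma_l\eta_{16j}$, so the $j$-th factor is $\min(1,y_j/8)^2$. Factors with $y_j\ge8$ equal $1$. Since $y_{j+1}\le2^{-16}y_j$, at most one $y_j$ lies in $(1/2,8)$, and its factor is at least $2^{-8}$. A factor with $y_j\le1/2$ is at least $y_j^8$. For $h\le l$, monotonicity gives
\[
\sigma_l\eta_{h+1}=\sigma_l\sigma_h\eta_h^2\le(\sigma_l\eta_h)^2.
\]
So if $j<n$ and $y_j\le1/2$, then $y_{j+1}\le y_j^4$. It follows that $y_j\ge y_n^{4^{j-n}}$ whenever $j\le n$ and $y_j\le1/2$. If there are such factors, their product is at least $y_n^{32/3}\ge y_n^{11}$. This proves \eqref{eq:product}.

Finally we choose $l=k+h$ with $0\le h\le4$. Put $x_h=\log(\eta_k/\eta_{k+h})$, an increasing sequence with $x_0=0$. Then
\[
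\eta_{l+1}\min(1,\sigma_l\eta_k)^{11}=\eta_k\exp\big(-x_{h+1}-11(x_{h+1}-2x_h)_+\big).
\]
By \eqref{eq:product} it suffices to find $h$ with $x_{h+1}+11(x_{h+1}-2x_h)_+\le x_5$. If $x_{h+1}\le2x_h$ for some $h\in\{1,2,3,4\}$, that value works. Otherwise $x_5\ge16x_1$, and $h=0$ works. \qed

\end{document}
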